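\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\eos}{\text{\$}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Approximation by automata with failure transitions:\\
a proof by counting transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted finite automata with failure transitions are a compact way to store
backoff language models. Suresh, Roark, Riley and Schogol showed that fitting
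such an automaton to an arbitrary probabilistic source in Kullback-Leibler
divergence splits into one independent problem per state. We give a short proof
of this theorem in its full generality. The splitting already holds for each
single string, as one sees by counting the transitions on its path, and the
theorem follows on taking an expectation. We also give an elementary analysis
of their iteration for the per-state problems, for which they guarantee a
stationary point, and show that after $n$ steps it is within $O(1/n)$ of the
global minimum of the divergence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A probabilistic source over an alphabet $\Sigma$ produces a string one symbol
at a time, drawing $x_n$ with probability
\[
p_s(x_n | x_1 \ldots x_{n-1}).
\]
When the source is too large or too slow for an application, it can be replaced
by a {\em weighted finite automaton} (WFA). One fixes the states and
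transitions, called the {\em topology}, and looks for the weights that minimize
the Kullback-Leibler (KL) divergence from the source.

For an ordinary deterministic topology, the answer is given by relative
frequencies. Practical topologies, however, have {\em failure transitions},
labeled $\varphi$, which are followed when a state has no transition for the
next symbol. The next-symbol distribution at a state then depends on the
parameters of every state to which it can back off. The main theorem of
\citet[Lemma 4]{suresh2021} says that, for {\em backoff-complete} topologies,
the states can nevertheless be optimized separately.\footnote{We refer to the
statements and sections of \cite{suresh2021} by their numbers in the arXiv
version.} Our purpose is to give a simpler proof of it.

A small example shows the idea. Suppose state $r$ has transitions for $a$, $b$
and the end marker $\eos$. Reading $a$ leads to a state $r_0$, which has only a
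transition for $a$ and a failure transition to $r$. Give each state a
distribution $p$ on its own labels. Normalization forces the failure weight to
be $p(\varphi|r_0)/(1-p(a|r))$. The string $ab\eos$ follows the path
\[
r \xrightarrow{\;a\;} r_0 \xrightarrow{\;\varphi\;} r \xrightarrow{\;b\;} r
\xrightarrow{\;\eos\;} \text{final},
\]
so its probability is
\[
p(\varphi|r_0) \;\times\; \frac{p(a|r)\,p(b|r)\,p(\eos|r)}{1-p(a|r)}.
\]
There is one factor for $r_0$ and one for $r$. The same happens for every
string and topology: the numerator of a failure weight belongs to the state
that the transition leaves, and the denominator to the state that it enters.
The theorem is the expected logarithm of this factorization.

Section~\ref{sec:prevwork} reviews earlier work and identifies the ideas we
borrow. Section~\ref{sec:theory} states and proves the theorem.
Section~\ref{sec:algo}, which that proof does not need, treats the resulting
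per-state problems and compares our arguments with the original ones.
Section~\ref{sec:discuss} concludes.

\section{Related work}
\label{sec:prevwork}

We first consider the reduction of the divergence to counts, and then the
optimization.

For automata without failure transitions, \citet{carrasco1997} and
\citet{cortes2008} give algorithms for computing relative entropy.
\citet{nederhof2004} compute the cross entropy between a probabilistic grammar
and a probabilistic automaton, and \citet{nederhof2005} trains an automaton on
another language model by means of expected transition frequencies.
\citet{corazza2006} do the same for grammars. Writing a cross entropy as a sum
of expected counts times log weights is standard in this literature, and we
take that device from it.

The normalization of failure weights is due to \citet{katz1987}. For particular
backoff models, the separation of a leave-one-out likelihood into parts with
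disjoint parameters is also classical \cite{gibbon1997}. The general theorem
was announced without proof in \cite{suresh2019}, proved in \cite{suresh2021},
and applied to federated learning by \citet{chen2019}. We know of no proof
other than the one in \cite{suresh2021}.

\citet{suresh2021} solve the per-state problems by difference of convex (DC)
programming, and appeal to \citet{sriperumbudur2009} for convergence to a
stationary point. These problems have the form of maximum likelihood estimation
in the choice model of \citet{luce1959}, whose log likelihood is known to be
concave in the logarithms of the parameters \cite{hunter2004,maystre2017}.
\citet{weber2022} showed that hidden convexity of this kind makes DC iterations
converge globally at rate $O(1/n)$, building on arguments of
\citet{nesterov2013} and \citet{mairal2013}. Our convergence proof follows
their scheme.

We add two observations. First, the expected-count argument does not need the
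weights leaving a state to sum to one, so it applies to an automaton with its
failure transitions left in place. Second, transition counts satisfy a flow
inequality that gives the per-state problems the hidden convexity just
mentioned. None of the cited results is used as a step in our proofs.

\section{Theoretical analysis}
\label{sec:theory}

The setting and notation are those of \cite{suresh2021}. Logarithms are
natural.

\subsection{Probabilistic models}

Let $\Sigma$ be a finite alphabet containing an end marker $\eos$. The source
generates symbols until the first $\eos$. Let $X$ be the resulting random
string and $\cL(p_s)$ its support. For $u \in \Sigma^*$, let $p_s(u)$ be the
probability that $X$ begins with $u$. As in \cite{suresh2021}, $X$ is finite
with probability one and its entropy $H(p_s)$ is finite. The source is
otherwise arbitrary. Its KL divergence from a model $p$ is
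\begin{equation}
D(p_s || p) = \EE \log \frac{p_s(X)}{p(X)} = -H(p_s) - \EE \log p(X).
\label{eq:kl}
\end{equation}

\subsection{Weighted finite automata with failure transitions}

A topology $A$ has a finite set of states $Q$, an initial state, a final state,
and transitions labeled by $\Sigma \cup \{\varphi\}$. Let $L[q]$ be the set of
labels leaving $q$. We assume that $A$ is deterministic, so each label leaves a
state at most once, and that no cycle consists of failure transitions.

To {\em read} $x \in \Sigma$ from a state $q_a$, the automaton follows zero or
more failure transitions to the first state $q_a^x$ with $x \in L[q_a^x]$, and
takes the transition labeled $x$ there. A string is in the language $\cL(A)$ if
reading its symbols in turn leads from the initial state to the final state.
The transitions taken, including the failure transitions, form the {\em path}
of the string.

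Let $B_1(q)$ be the set of states with a failure transition to $q$, and $B(q)$
the set of states that reach $q$ by zero or more failure transitions. We assume
that $A$ is {\em backoff-complete}: whenever $q_0 \in B_1(q)$,
\begin{equation}
L[q_0] \cap \Sigma \subsetneq L[q].
\label{eq:complete}
\end{equation}
The additional label in $L[q]$ may be $\varphi$.

Fix $\epsilon > 0$ with $\epsilon\,|L[q]| \le 1$ for all $q$. An element $p_a$
of $\sP(A)$ assigns to each state $q$ that has transitions a distribution
$p_a(\cdot|q)$ on $L[q]$, with all entries at least $\epsilon$. For
$q_0 \in B_1(q)$, put
\[
d(q_0,q) = 1 - \sum_{x \in L[q_0] \cap \Sigma} p_a(x|q),
\]
which lies in $[\epsilon,1]$ by \eqref{eq:complete}. The transition leaving $q$
with label $x \in \Sigma$, and the failure transition from $q_0$ to $q$, are
given the respective weights
\begin{equation}
p_a(x|q) \qquad\text{and}\qquad \frac{p_a(\varphi|q_0)}{d(q_0,q)}.
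\label{eq:weights}
\end{equation}
Let $p_a^*(x|q_a)$ be the product of the weights used in reading $x$ from
$q_a$, or $0$ if $x$ cannot be read. The probability under $p_a^*$ of a string
in $\cL(A)$ is thus the product of the weights on its path.

Each $p_a^*(\cdot|q_0)$ is a distribution, by induction along failure paths.
This is clear if $q_0$ has no failure transition. If $q_0 \in B_1(q)$, then by
\eqref{eq:complete} the symbols outside $L[q_0]$ have total probability
$d(q_0,q)$ at $q$, and hence total probability $p_a(\varphi|q_0)$ at $q_0$, as
required. The set of target models is
$\sP^*(A) = \{p_a^* : p_a \in \sP(A)\}$. Since $p_a^*(x|q) = p_a(x|q)$ for
$x \in L[q] \cap \Sigma$, the map $p_a \mapsto p_a^*$ is a bijection onto this
set.

\subsection{Decomposition by states}

Define the counts
\begin{align}
c(x,q_a) &= \sum_{u} p_s(ux), && x \in \Sigma, \label{eq:c}\\
C(x,q) &= \sum_{q_a \in B(q)} c(x,q_a)\, \indic_{q = q_a^x},
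  && x \in \Sigma, \label{eq:Cx}\\
C(\varphi,q) &= \sum_{q_a \in B(q)} \sum_{x \in \Sigma}
  c(x,q_a)\, \indic_{x \notin L[q]}, \label{eq:Cphi}
\end{align}
where $u$ ranges over the strings that take $A$ from its initial state to
$q_a$.\footnote{In \cite{suresh2021} the terms $p_s(ux) = p_s(u)p_s(x|u)$ of
\eqref{eq:c} are grouped by the state $q_s$ that the source reaches on $u$, and
the same sum is written $\sum_{q_s} \gamma(q_s,q_a)\,p_s(x|q_s)$.} The counts
do not depend on $p_a$. Therefore
\begin{equation}
F_q = \sum_{x \in L[q]} C(x,q) \log p_a(x|q)
 - \sum_{q_0 \in B_1(q)} C(\varphi,q_0) \log d(q_0,q)
\label{eq:F}
\end{equation}
is a function of the single distribution $p_a(\cdot|q)$. The counts are finite
when $X$ has finite expected length. We also allow infinite counts, with
$0 \cdot \infty = 0$, whenever the objective $\sum_q F_q$ has a meaning, that
is, whenever it is not of the form $\infty - \infty$.

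\begin{theorem}[{\cite[Lemma 4]{suresh2021}}]
\label{thm:main}
If $\cL(p_s) \subseteq \cL(A)$, then for every $p_a \in \sP(A)$,
\[
D(p_s || p_a^*) = -H(p_s) - \sum_{q \in Q} F_q .
\]
In particular, $p_a^*$ minimizes the divergence over $\sP^*(A)$ if and only if
$p_a$ maximizes $\sum_q F_q$ over $\sP(A)$.
\end{theorem}

\begin{proof}
By hypothesis, $X$ has a path. For $x \in L[q]$, let $N(x,q)$ be the number of
times this path leaves $q$ by the label $x$. Multiplying the weights
\eqref{eq:weights} along the path gives
\[
\log p_a^*(X) = \sum_{q \in Q} \bigg\{ \sum_{x \in L[q]} N(x,q) \log p_a(x|q)
 - \sum_{q_0 \in B_1(q)} N(\varphi,q_0) \log d(q_0,q) \bigg\}.
\]
This is a finite linear combination of nonnegative random variables, so by
\eqref{eq:kl} it suffices to show that $\EE N = C$.

By \eqref{eq:c}, $c(x,q_a)$ is the expected number of times that $x$ is read
from $q_a$. One such reading takes each transition at most once. It takes the
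$x$-transition of $q$ exactly when $q = q_a^x$. It takes the failure transition
of $q$ exactly when $q_a \in B(q)$ and $x \notin L[q]$, because by
\eqref{eq:complete} a symbol missing at $q$ is missing at every state of
$B(q)$. Summing over the readings gives \eqref{eq:Cx} and \eqref{eq:Cphi}.
\end{proof}

With finite counts, the divergence is therefore minimized by maximizing each
$F_q$ separately. If $A$ has no failure transitions, then $C(x,q) = c(x,q)$,
the second sum in \eqref{eq:F} is empty, and the proof works with
$\epsilon = 0$. Gibbs' inequality then gives the familiar solution
$p_a(x|q) \propto c(x,q)$ of \cite{nederhof2005} and
\cite[Lemma 2]{suresh2021}.

\section{Algorithms}
\label{sec:algo}

The algorithm of \cite{suresh2021} computes the counts and then maximizes each
$F_q$ by iteration. We take these two steps in order, assuming from now on that
the counts are finite.

\subsection{Counting}

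Methods for computing the counts are given in \cite[Section 4.1]{suresh2021}.
We need just one of their properties. Every time a path enters $q$ by a failure
transition, it goes on to leave $q$. Since $C = \EE N$, this gives the flow
inequality
\begin{equation}
\sum_{q_0 \in B_1(q)} C(\varphi,q_0) \;\le\; \sum_{x \in L[q]} C(x,q)
\;\triangleq\; C(q).
\label{eq:flow}
\end{equation}

\subsection{KL divergence minimization}

Fix a state $q$ with $k = |L[q]| \ge 1$, and write $y_x = p_a(x|q)$ and
$C_x = C(x,q)$. For $j \in B_1(q)$, write $b_j = C(\varphi,j)$ and
$d_j(\yvec) = 1 - \sum_{x \in L[j] \cap \Sigma} y_x$. We must maximize
\[
F(\yvec) = \sum_x C_x \log y_x - \sum_j b_j \log d_j(\yvec)
\quad\text{over}\quad
\Delta = \Big\{ \yvec : y_x \ge \epsilon,\ \sum_x y_x = 1 \Big\}.
\]
On $\Delta$ we have $d_j(\yvec) = \sum_{x \in S_j} y_x$, where
$S_j = L[q] \setminus (L[j] \cap \Sigma)$ is nonempty. We may assume that
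$C(q) > 0$, $k \ge 2$ and $k\epsilon < 1$, since otherwise $F = 0$ or $\Delta$
is a single point.

The DC iteration starts at any $\yvec^0 \in \Delta$. It linearizes the second
sum in $F$ at $\yvec^n$, and so chooses $\yvec^{n+1} \in \Delta$ to
maximize\footnote{In \cite{suresh2021} the constraint is relaxed to
$\sum_x y_x \le 1$. Both $F$ and $G_n$ are nondecreasing in every coordinate,
so their maximizers on $\Delta$ are also maximizers on that larger set.}
\[
G_n(\yvec) = \sum_x \big( C_x \log y_x + f_x y_x \big),
\qquad\text{where}\quad
f_x = \sum_j \frac{b_j \indic_{x \in L[j] \cap \Sigma}}{d_j(\yvec^n)}.
\]
Put $\lb = \max_x (f_x + C_x)$ and $\ub = \max_x f_x + C(q)/(1-k\epsilon)$. For
$\lambda \ge \lb$, let
\[
y_x(\lambda) = \max \Big( \frac{C_x}{\lambda - f_x},\, \epsilon \Big),
\]
where the quotient is taken to be $0$ if $C_x = 0$. The first case of the next
lemma is the update of \cite[Lemma 5]{suresh2021}. The second case can only
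arise from a zero count.

\begin{lemma}
\label{lem:update}
If $\sum_x y_x(\lb) \ge 1$, then $\yvec(\lambda) \in \Delta$ for some
$\lambda \in [\lb,\ub]$, and this point maximizes $G_n$ on $\Delta$. Otherwise
some label $x$ has $C_x = 0$ and $f_x = \lb$, and adding the missing mass to
that coordinate of $\yvec(\lb)$ gives a maximizer.
\end{lemma}

\begin{proof}
We have $y_x(\ub) \le (1-k\epsilon)C_x/C(q) + \epsilon$, and so
$\sum_x y_x(\ub) \le 1$. In the first case, $\lambda$ therefore exists by
continuity. In the second case, take $\lambda = \lb$. A label attaining the
maximum that defines $\lb$ has $C_x = 0$, for otherwise $y_x(\lb) = 1$.

In both cases, coordinate $x$ of the proposed point maximizes
$C_x \log s - (\lambda - f_x)s$ over $s \ge \epsilon$. The point therefore
maximizes $G_n(\yvec) - \lambda \sum_x y_x$, which equals
$G_n(\yvec) - \lambda$ on $\Delta$.
\end{proof}

The function $F$ need not be concave along line segments, but it is concave
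along normalized geometric means.

\begin{lemma}
\label{lem:concave}
Let $\yvec, \zvec \in \Delta$ and $t \in [0,1]$. Put
$Z = \sum_x y_x^{1-t} z_x^t$ and $v_x = y_x^{1-t} z_x^t / Z$. Then
$\vvec \in \Delta$ and
\[
F(\vvec) \ge (1-t) F(\yvec) + t F(\zvec).
\]
\end{lemma}

\begin{proof}
H\"older's inequality, applied on $L[q]$ and on $S_j$, gives $Z \le 1$ and
$d_j(\vvec) \le d_j(\yvec)^{1-t} d_j(\zvec)^t / Z$. The first bound shows that
$v_x \ge \epsilon$. The second shows that
\[
F(\vvec) \ge (1-t) F(\yvec) + t F(\zvec)
 + \Big( C(q) - \sum_j b_j \Big) \log \frac{1}{Z},
\]
and the last term is nonnegative by \eqref{eq:flow}.
\end{proof}

One step of the iteration does nearly as well as a short move toward the
optimum along such a curve. This gives the rate of convergence.

\begin{lemma}
\label{lem:rate}
Let $R = \log(1/\epsilon)$. For every $n \ge 1$,
\[
\max_{\Delta} F - F(\yvec^n) \le \frac{16\, C(q) R^2}{n}.
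\]
\end{lemma}

\begin{proof}
Let $\zvec$ maximize $F$ on the compact set $\Delta$, and put
$g_n = F(\zvec) - F(\yvec^n)$ and $K = 16\,C(q)R^2$. On $\Delta$, every $y_x$
and $d_j$ lies in $[\epsilon,1]$, so $g_n \le 2C(q)R$ by \eqref{eq:flow}. Set
$t = 2g_n/K$. Then $t \le 1/(4R) \le 1$, since $\epsilon < 1/2$. Let $\vvec$ be
the point that Lemma~\ref{lem:concave} gives for $\yvec^n$, $\zvec$ and $t$.

Each $(z_x/y_x^n)^t$ lies in $[e^{-tR}, e^{tR}]$, and so does $Z$, which is
their average under $\yvec^n$. Hence $e^{-2tR} \le v_x/y_x^n \le e^{2tR}$, and
summing over $S_j$ gives
\begin{equation}
\Big| \log \frac{d_j(\vvec)}{d_j(\yvec^n)} \Big| \le 2tR \le 1.
\label{eq:ratio}
\end{equation}

The function $\psi(s) = e^s - 1 - s$ is nonnegative, and is at most $s^2$ for
$|s| \le 1$. Expanding $\psi$ shows that
\[
M(\yvec) = F(\yvec)
 - \sum_j b_j\, \psi\Big( \log \frac{d_j(\yvec)}{d_j(\yvec^n)} \Big)
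\]
differs from $G_n(\yvec)$ by a constant, so $\yvec^{n+1}$ maximizes $M$ on
$\Delta$. By Lemma~\ref{lem:concave}, \eqref{eq:ratio} and \eqref{eq:flow},
\[
F(\yvec^{n+1}) \ge M(\yvec^{n+1}) \ge M(\vvec)
 \ge F(\yvec^n) + t g_n - 4C(q)R^2t^2 = F(\yvec^n) + \frac{g_n^2}{K}.
\]
Thus $g_{n+1} \le g_n - g_n^2/K$. Either $g_{n+1} = 0$, or
$1/g_{n+1} - 1/g_n \ge g_n/(K g_{n+1}) \ge 1/K$. It follows by induction that
$g_n \le K/n$.
\end{proof}

\begin{corollary}
\label{cor:global}
Suppose $\cL(p_s) \subseteq \cL(A)$, and let $T$ be the expected number of
transitions on the path of $X$. The model $p_n^*$ obtained after $n \ge 1$
iterations at every state satisfies
\[
D(p_s || p_n^*) \le \min_{p_a^* \in \sP^*(A)} D(p_s || p_a^*)
 + \frac{16\, T \log^2(1/\epsilon)}{n}.
\]
Every limit point of the iterates is a global minimizer.
\end{corollary}

\begin{proof}
Sum Lemma~\ref{lem:rate} over the states, note that $\sum_q C(q) = T$, and
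apply Theorem~\ref{thm:main}. The last claim holds because each $F_q$ is
continuous.
\end{proof}

\subsection{Discussion}

The original proof of Theorem~\ref{thm:main} averages first and factors
afterwards. It applies the chain rule to the divergence, reorders infinite sums
over lengths, positions and prefixes, and groups the terms by pairs of source
and target states \cite[Lemma 1]{suresh2021}. It then sums out the source
states \cite[Corollary 1]{suresh2021}. At that point the failure transitions
are hidden inside the probabilities $p_a^*(x|q_a)$. These are expanded as
products over failure paths, and three multiple sums are rearranged separately,
for the symbol weights, the failure numerators and the failure denominators.

Factoring first makes the chain rule, the source states and the joint counts
$\gamma$ unnecessary. The three rearrangements are replaced by the single fact
that $C(x,q)$ is the expected number of uses of a transition, whether or not
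its label is $\varphi$. This also explains why $C(\varphi,q_0)$ occurs in both
$F_{q_0}$ and $F_q$: the two terms are the numerator and denominator of one
weight.

For the optimization, Lemma~\ref{lem:update} verifies the update by a
one-variable maximization, in place of a derivation from the KKT conditions.
Lemmas~\ref{lem:concave} and~\ref{lem:rate} replace the general convergence
theorem of \cite{sriperumbudur2009} by H\"older's inequality and a scalar
recursion, and reach a stronger conclusion.

\section{Summary and discussion}
\label{sec:discuss}

In a backoff-complete automaton, the probability of a string is a product with
one factor per state. Taking the expected logarithm proves the decomposition
theorem of \citet{suresh2021}. The same transition counts satisfy a flow
inequality, from which it follows that their iteration approaches the global
minimum of the KL divergence.

The lower bound on test perplexity in \cite[Section 5.3]{suresh2021} is
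conditional on the algorithm finding the global minimum.
Corollary~\ref{cor:global} justifies this assumption in the limit, among models
whose parameters are at least $\epsilon$, and bounds the error of a finite run.
We have not repeated those experiments, and we make no claim that our rate is
sharp.

\end{document}
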